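# Width versus Bound Quality in State-Based Relaxed Decision Diagrams for Independent Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to doubly logarithmic factors, how tight a bound a relaxed binary decision diagram (BDD) of given width can guarantee for the unweighted maximum independent set problem. We consider BDDs built by merging states, with any variable ordering and any merging rule. For graphs on $n$ vertices and widths $n\le W\le e^{cn}$, where $c>0$ is a constant, the worst-case ratio of the best such bound to the optimal value is
$$\frac{n}{\ln W\cdot\ln^2(n/\ln W)}$$
up to a fixed power of $\ln\ln(n/\ln W)$. A BDD with this guarantee can be compiled in expected time polynomial in $W$. The construction rests on a new Ramsey-type theorem. The lower bound comes from sparse random graphs and holds for all orderings and merging rules at once.

## 1. Introduction

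A relaxation is most useful when one knows how much its bound improves with added effort. In a relaxed binary decision diagram (BDD), effort is controlled by the maximum width. Bergman et al. (2014) showed how to compile relaxed BDDs for the maximum independent set problem by merging nodes, and they found that the resulting bounds often beat those of linear programming (LP) with cutting planes. Their experiments also showed that the bound depends heavily on the variable ordering and the merging heuristic, that it improves slowly with the width, and that sparse graphs are the least favorable case.

These findings leave a basic question open: what can a given width achieve if the ordering and the mergers are chosen as well as possible? Experiments with particular heuristics cannot distinguish a weakness of the heuristic from a limit of the method.

We answer the question in the worst case, for unit weights and for BDDs whose nodes carry sets of eligible vertices as states. For widths from $n$ up to a small exponential in $n$, our upper and lower estimates differ by a doubly logarithmic factor. At polynomial width, the best guarantee is $n/\ln^3 n$ up to powers of $\ln\ln n$. More generally, as long as the width lies in this range, guaranteeing a bound within a factor $r$ of the optimum takes width
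$$\exp\left(\frac{n}{r\ln^2 r}\,(\ln\ln r)^{\pm O(1)}\right).$$

The positive half requires an ordering that works on an arbitrary graph. We obtain it by finding induced subgraphs that have a small independence ratio and few enough independent sets to enumerate. The negative half concerns random graphs of average degree $d$, where $d$ lies between a large constant and a small multiple of $n/(\ln n\ln\ln n)$. Their independence number has order $n\ln d/d$. Yet with high probability, no state-based BDD of width $e^{cn/d}$ yields a bound of order smaller than $n/\ln d$.

The paper is organized as follows. We review related work, define the BDDs we study, and state the main theorem. We then prove the Ramsey-type theorem and use it to order variables and merge nodes. Next we prove the lower bound for random graphs. We end with a comparison against continuous relaxations and some open questions.

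## 2. Previous Work

Relaxed decision diagrams originate with Andersen et al. (2007), and Bergman et al. (2011, 2014) used them to bound objective values. Bergman et al. (2012, 2014) bound the width of *exact* BDDs for independent sets under suitable orderings. Castro et al. (2022) survey later developments. We know of no earlier matching upper and lower estimates for the quality of these relaxations on general graphs.

A state-based BDD is closely related to the recursive proofs of Chvátal (1977), who showed that such proofs need exponential size to determine the independence number of a sparse random graph. Beame et al. (2007) obtain exponential lower bounds for resolution, including for approximate claims, and Atserias et al. (2021) treat regular resolution. These proof systems need not follow a single ordering. The exponent of Beame et al., however, is $n$ divided by a higher power of the average degree, whereas a tight trade-off requires $n/d$. Jukna and Seiwert (2020) and Korhonen (2021) prove lower bounds for dynamic programs that must handle all weight vectors. Our lower bound concerns a single objective.

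The same trade-off appears in approximation algorithms. Feige (2004) achieves ratio $O(n(\ln\ln n)^2/\ln^3 n)$ in polynomial time. Bansal et al. (2019) achieve ratio $r$ in time $\exp(\tilde O(n/(r\ln^2 r)+r\ln^2 r))$, using randomized branching and a subroutine based on semidefinite programming. Lovett (2026) obtains ratio $n/\exp(\Omega(\ln^{1/3}n))$ in quasi-polynomial time, also by semidefinite programming. Our results show that the bound from a single BDD attains the first two trade-offs, up to doubly logarithmic factors, and cannot attain the third.

Our Ramsey-type theorem concerns a question of Erdős and Hajnal: how large an independent set must exist if every $Dk$ vertices contain an independent set of size $2k$? The closest results are those of Feige (2004) and Alon and Sudakov (2007). For fixed $D$ they give $\Omega(k\ln(n/k))$, along with a bound from Ramsey numbers that does not grow with $k$. Theorem 2 gives $k\exp(\Omega(\ln^{1/3}(n/k)))$ when $n/k$ is large.

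Several ingredients of our proofs are known. Recursion on sparse pairs goes back to Erdős and Hajnal (1989) and Graham et al. (2000). Our use of high moments resembles sifting (Kelley and Meka 2023, Lovett 2026), and one union bound is a sample compression argument (Littlestone and Warmuth 1986). Measuring what a memory state reveals about individual input bits is familiar from streaming lower bounds, such as those of Braverman et al. (2020).

## 3. State-Based Relaxed BDDs

Let $G=(V,E)$ have $n\ge 2$ vertices. We write $N(v)$ for the set of neighbors of $v$, and $N(I)$ for the union of these sets over $v\in I$. The independence number of $G$ is $\alpha(G)$, and that of the subgraph induced by $U$ is $\alpha(U)$.

Given an ordering $v_1,\dots,v_n$, a BDD has layers $L_1,\dots,L_{n+1}$. The first layer contains only the root, and the last only the terminal. Arcs lead to deeper layers and may skip layers. A path represents the set of vertices $v_j$ for which it leaves $L_j$ by a 1-arc. The *width* is $\max_j|L_j|$.

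We call the BDD *state-based* if every node $u\in L_j$ has a state $s(u)\subseteq\{v_j,\dots,v_n\}$ and the following hold.

1. The root has state $V$.
2. Each $u\in L_j$ with $j\le n$ has one 0-arc. It leads to a node whose state contains $s(u)\setminus\{v_j\}$.
3. Each such $u$ has one 1-arc if $v_j\in s(u)$, and none otherwise. It leads to a node whose state contains $s(u)\setminus(\{v_j\}\cup N(v_j))$.

The procedure of Bergman et al. (2014) gives a merged node the union of the states it replaces. It therefore produces a state-based BDD under every merging heuristic and every static or dynamic ordering. Some condition on states is needed for our question to make sense. Without one, a BDD of width $\alpha(G)+1$ could simply accept all sets of size at most $\alpha(G)$.

Let $z(B)$ be the largest number of 1-arcs on a root–terminal path of $B$. Every independent set is represented, because its unprocessed vertices always remain in the current state. Thus $z(B)\ge\alpha(G)$. Define
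$$\Gamma(n,W)=\max_G\ \min_B\ \frac{z(B)}{\alpha(G)},$$
where $G$ ranges over $n$-vertex graphs and $B$ over state-based BDDs for $G$ of width at most $W$.

**Theorem 1** *There are constants $c,C>0$ with the following property. Suppose $n\le W\le e^{cn}$, and put $w=\ln W$ and $\ell=\ln(n/w)$. Then*
$$\frac{c\,n}{w\,\ell^2\ln\ell}\ \le\ \Gamma(n,W)\ \le\ \frac{C\,n\ln^5\ell}{w\,\ell^2}.$$
*For every graph, a BDD that meets the upper bound can be compiled by a randomized algorithm in expected time $W^{O(1)}$.*

We prove the upper bound in Section 5 and the lower bound in Section 6. By taking $c$ small, we may assume that $\ell$ and $n$ exceed any fixed constant. All implied constants are absolute.

## 4. Subgraphs with Small Independence Number

For integers $D\ge2$ and $k\ge1$, a *$(D,k)$-block* is a set $U$ of $Dk$ vertices with $\alpha(U)<2k$. Blocks will be the pieces that we compile exactly. The following lemma is essentially due to Feige (2004) and Alon and Sudakov (2007). We include a proof that yields an algorithm.

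**Lemma 1** *Let $x$ be a positive integer. If $\alpha(G)\le xk$ and $n\ge Dk(32D^2)^x$, then $G$ has a $(D,k)$-block.*

*Proof.* Let $Y\subseteq V$ with $|Y|\ge Dk$. Call an independent $k$-set $I\subseteq Y$ *extendable* if at least a fraction $1/(16D^2)$ of $Y\setminus I$ lies outside $N(I)$. Draw $Dk$ vertices of $Y$ without replacement. Suppose the sample is not a block and contains no extendable set. Then some $k$ positions hold a nonextendable independent set $I$, and $k$ other positions hold vertices outside $N(I)$. This has probability at most
$$\binom{Dk}{k}^2(16D^2)^{-k}\le(e^2/16)^k<\tfrac12 .$$
So $Y$ contains a block or an extendable set $I$. In the second case, keep $I$ and replace $Y$ by $Y\setminus(I\cup N(I))$, which has size at least $|Y|/(32D^2)$. Starting from $V$, we can carry out $x+1$ rounds. If none finds a block, we obtain an independent set of size $(x+1)k$, a contradiction. □

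Lemma 1 needs $\ln(n/k)$ to be at least linear in $x$. The next theorem needs only a power of $\ln x$. This is the source of the second factor $\ell$ in Theorem 1.

**Theorem 2** *There is a constant $C_1\ge 1$ such that the following holds for all integers $k\ge1$ and $x\ge D\ge2$. If $\alpha(G)\le xk$ and $n\ge k\exp(C_1D\ln^3x)$, then $G$ has a $(D,k)$-block.*

We may assume that $x$ is large, since raising it to a fixed constant only affects $C_1$. We may also assume $k\ge x^7$. Otherwise $\alpha(G)<x^8$, and by Erdős and Szekeres (1935) every set of
$$\binom{\alpha(G)+D-1}{D-1}\le x^{8D}$$
vertices contains a clique of size $D$. The union of $k$ disjoint such cliques is a block.

Set
$$M=Dk,\qquad \delta=\frac1{2xk},\qquad T=x^4,\qquad h=\lfloor k/T\rfloor,$$
$$t=\lceil7\log_2x\rceil,\qquad \lambda=8Dt,\qquad K=8(T+1)^\lambda,\qquad \rho=K^{-5}.$$
Then $\ln K=O(D\ln^2x)$, and for large $x$,
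$$T^{t+1}(2D)^t\le K,\qquad 2^{12D}\le K,\qquad \delta2^t\le1,\qquad \ln K<\frac{x^2}{32}\le\frac{h\delta2^t}{8}.\tag{1}$$

A *sparse pair* in $Y$ consists of sets $A,F\subseteq Y$, each of size at least $\rho|Y|$, such that every vertex of $A$ has fewer than $\delta|F|$ neighbors in $F$. The two sets may overlap. The proof of Theorem 2 will use the following lemma.

**Lemma 2** *Every set $Y$ of at least $Kxk$ vertices contains a $(D,k)$-block or a sparse pair.*

*Proof.* Put $y=|Y|$, and suppose $Y$ has no sparse pair. We will draw a block one vertex at a time, choosing each vertex to conflict with most of the large independent sets present so far.

A *record* is a tuple $R=(R_1,\dots,R_T)$ of subsets of $Y$, and its *support* is their union. For $v\in Y$, let $Q(v)=\{l: N(v)\cap R_l=\emptyset\}$. The *test sets* of $R$ are the $T^{t+1}$ sets
$$\{v\in Y:\ |Q(v)|=q,\ \ l_1,\dots,l_t\in Q(v)\},\qquad q,l_1,\dots,l_t\in\{1,\dots,T\}.$$
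Call $u\in Y$ *bad* for $R$ if it has fewer than $\delta|F|$ neighbors in some test set $F$ with $|F|\ge\rho y$. Since there is no sparse pair, at most $T^{t+1}\rho y\le K^{-4}y$ vertices are bad for $R$. Every other vertex $u$ satisfies
$$|N(u)\cap F|\ge\delta(|F|-\rho y)\quad\text{for all test sets }F.\tag{2}$$
Call $U\subseteq Y$ *typical* if, for every record supported on at most $h$ vertices of $U$, fewer than $k/2$ vertices of $U$ are bad. Subsets of typical sets are typical. We establish three claims.

*Claim 1. Draw $M$ distinct vertices in sequence, each uniformly from a subset of $Y$ that has size at least $y/K$ and may depend on the earlier draws. The resulting set is typical with probability at least $1-1/K$.*

Let $m=\lceil k/4\rceil$, and note that $h\le k/4\le m$. If the set is not typical, there are $h$ positions that contain the support of a record and $m$ other positions that hold bad vertices. There are at most $2^{2M}2^{Th}\le2^{3M}\le K^m$ ways to choose these positions and to specify which positions make up each $R_l$. For each choice, at most $y^h(K^{-4}y)^m$ assignments of vertices to the positions have the stated property. Each assignment has probability at most $(K/y)^{h+m}$. The total probability is at most $K^{h-2m}\le1/K$.

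*Claim 2. Let $U$ be typical with $|U|\le M$, and let $I_1,\dots,I_T\subseteq U$ each have size at least $k$. Then at least $4y/K$ vertices of $Y$ have a neighbor in every $I_l$.*

We may assume that each $|I_l|=k$. Starting from empty sets, we grow a record with $R_l\subseteq I_l$. Let
$$\phi(v)=(1+|Q(v)|)^{-\lambda},\qquad\Phi=\sum_{v\in Y}\phi(v),$$
so that $8y/K\le\Phi\le y$. If the vertices with $Q(v)=\emptyset$ contribute at least $\Phi/2$, the claim holds. Otherwise the set $Y'$ of the other vertices contributes more than $\Phi/2$. We show that we can then increase $\Phi$ by adding one vertex to the support, provided the support has at most $h$ vertices.

For $u\in U$ and $v\in Y'$, define
$$P(u)=\{l:u\in I_l\},\qquad\kappa(u,v)=\frac{|P(u)\cap Q(v)|}{|Q(v)|}.$$
Let $\bar\kappa(u)$ be the $\phi$-weighted average of $\kappa(u,v)$ over $Y'$. For every $v$ we have $\sum_u\kappa(u,v)=k$, and so $\sum_u\bar\kappa(u)=k$. Since $\bar\kappa\le1$ and $|U|\le Dk$, at least $k/2$ vertices have $\bar\kappa(u)\ge1/(2D)$. Choose one that is not bad.

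Apply (2) to the test sets with $l_1,\dots,l_t\in P(u)$, multiply by $(1+q)^{-\lambda}q^{-t}$, and sum. This gives
$$\sum_{v\in N(u)\cap Y'}\phi(v)\kappa(u,v)^t\ \ge\ \delta\Big(\sum_{v\in Y'}\phi(v)\kappa(u,v)^t-T^{t+1}\rho y\Big)\ \ge\ \frac{\delta\Phi}{4(2D)^t}.\tag{3}$$
For the last step, the inner sum is at least $(\Phi/2)(2D)^{-t}$ by Jensen's inequality, while $T^{t+1}\rho y\le(\Phi/4)(2D)^{-t}$ by (1).

Now add $u$ to $R_l$ for all $l\in P(u)$. For $v\in N(u)\cap Y'$, this multiplies $1+|Q(v)|$ by at most $1-\kappa(u,v)/2$. Hence it multiplies $\phi(v)$ by at least
$$e^{\lambda\kappa(u,v)/2}\ \ge\ 1+\frac{(4Dt)^t}{t!}\kappa(u,v)^t\ \ge\ 1+(4D)^t\kappa(u,v)^t.$$
No value of $\phi$ decreases. By (3), $\Phi$ grows by a factor of at least $1+\delta2^t/4$. If this happened $h$ times, then by (1) the total factor would be at least $\exp(h\delta2^t/8)>K$. That is impossible, and the claim follows.

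*Claim 3. The set $Y$ contains a block.*

We draw $u_1,\dots,u_M$ and write $U_i=\{u_1,\dots,u_i\}$. Give each independent set $I\subseteq U_i$ with $|I|\ge k$ the weight $(8D)^{|I|-k}$, and let $Z_i$ be the total weight. If $Z_{i-1}>0$, let $b(v)$ be the probability that $v$ has a neighbor in such a subset of $U_{i-1}$, chosen in proportion to its weight. If $Z_{i-1}=0$, let $b(v)=1$. Call $v\in Y\setminus U_{i-1}$ *good* if $b(v)\ge1-1/(8D^2)$. Draw $u_i$ uniformly from the good vertices if there are at least $y/K$ of them, and uniformly from $Y\setminus U_{i-1}$ otherwise.

By Claim 1, there is an outcome in which $U_M$ is typical. Fix such an outcome and a step $i$. Applying Claim 2 to $T$ independently chosen subsets gives $\sum_{v\in Y}b(v)^T\ge4y/K$; this is trivial if $Z_{i-1}=0$. By (1), vertices with $b(v)<1-1/(8D^2)$ contribute at most $ye^{-x^2/8}\le y/K$ to the sum. The vertices of $U_{i-1}$ contribute at most $M\le y/K$. There are therefore enough good vertices, and $u_i$ is good. It follows that
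$$Z_i\le\Big(1+\frac1D\Big)Z_{i-1}+\binom{i-1}{k-1},$$
where the last term accounts for new sets of size exactly $k$. Hence
$$Z_M\le e^k\binom Mk\le(e^2D)^k<(8D)^k.$$
An independent set of size $2k$ would have weight $(8D)^k$, so $U_M$ is a block. □

*Proof of Theorem 2.* Suppose $G$ has no block. We show by induction on $i$ that every set $Y$ of at least $n_i=Kxk(4/\rho)^i$ vertices contains an independent set of size $2^ik$. This holds for $i=0$ because no $Dk$ vertices form a block.

For $i\ge1$, Lemma 2 gives a sparse pair $A,F$ in $Y$, with $|A|,|F|\ge4n_{i-1}$. By induction, $A$ contains an independent set $J$ of size $2^{i-1}k$, and $|J|\le\alpha(G)\le xk$. Therefore
$$|F\setminus(J\cup N(J))|\ \ge\ |F|-xk-xk\delta|F|\ \ge\ |F|/4\ \ge\ n_{i-1}.$$
By induction again, this set contains an independent set of size $2^{i-1}k$. Its union with $J$ completes the step.

For $i=\lfloor\log_2x\rfloor+1$ we have $2^ik>xk$ and $n_i=k\exp(O(D\ln^3x))$. This is a contradiction when $C_1$ is large. □

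## 5. Variable Ordering and Node Merging

We order the vertices block by block and merge all nodes at the end of each block.

**Lemma 3** *Let $U_1,\dots,U_m$ partition $V$, and suppose each part has at most $W$ independent subsets. Then $G$ has a state-based BDD $B$ of width at most $W$ with $z(B)=\sum_i\alpha(U_i)$.*

*Proof.* List the parts consecutively. For $v_j\in U_i$, give $L_j$ one node for each independent set $I$ of vertices of $U_i$ that precede $v_j$. Its state is $\{v_j,\dots,v_n\}\setminus N(I)$. Its 0-arc leads to the node for $I$ on the next layer, and its 1-arc, if present, to the node for $I\cup\{v_j\}$. If $v_j$ is last in its part, all arcs lead instead to the single node on the next layer. The three conditions of Section 3 hold, and the paths correspond to the choices of one independent set in each part. □

*Proof of the upper bound in Theorem 1.* Put
$$k=\Big\lfloor\frac{w}{6\ln\ell}\Big\rfloor,\qquad D_1=\lfloor\ell^2\rfloor,\qquad x_1=\Big\lfloor\frac{\ell}{10\ln\ell}\Big\rfloor,\qquad D_2=\Big\lfloor\frac{\ell}{2C_1\ln^3D_1}\Big\rfloor .$$
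Since $w\ge\ln n\ge\ell$, we have $k=\Theta(w/\ln\ell)$. A set of at most $D_1k$ vertices with independence number below $2k$ has at most $(eD_1/2)^{2k}\le\ell^{6k}\le W$ independent subsets. We apply Lemma 3 to one of four partitions, depending on $\alpha=\alpha(G)$. Recall that $n=we^\ell$.

1. If $\alpha<2k$, use any partition into $\lceil n/(D_1k)\rceil$ sets of size at most $D_1k$. Each contributes at most $\alpha$, so $z(B)/\alpha=O(n/(D_1k))$.

2. If $2k\le\alpha\le x_1k$, remove $(D_1,k)$-blocks by Lemma 1 until fewer than $D_1ke^{\ell/2}\le n/\ell^2$ vertices remain. Make the remaining vertices singletons. Then $z(B)\le3n/D_1$, and again $z(B)/\alpha=O(n/(D_1k))$.

3. If $x_1k<\alpha\le D_1k$, remove $(D_2,k)$-blocks by Theorem 2, with $x=D_1$, until fewer than $ke^{\ell/2}\le n/\ell^2$ vertices remain. Make these singletons. Then $z(B)\le3n/D_2$, so $z(B)/\alpha\le3n/(D_2x_1k)$.

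4. If $\alpha>D_1k$, use singletons only. Then $z(B)/\alpha\le n/(D_1k)$.

In every case the ratio is $O(n\ln^5\ell/(w\ell^2))$.

It remains to bound the running time. Within a sample of at most $D_1k$ vertices, all subsets of size at most $2k$ can be listed in time $W^{O(1)}$. Each trial in the proof of Lemma 1 therefore takes this much time, and it succeeds with probability at least $1/2$. The Erdős–Szekeres argument runs in polynomial time.

For Lemma 2, call a record *revealing* if one of its test sets is the set $F$ of a sparse pair. Redefine typical sets using only records that are not revealing. Claim 1 then holds with no assumption on $Y$. Claim 2 holds whenever $U$ supports no revealing record on at most $h$ vertices. Run the process of Claim 3, stopping early if an independent set of size $2k$ appears. With probability at least $1-1/K$, the vertices drawn form a block or support such a revealing record. There are at most $(2eD_2)^k\le W$ records to check, each with $\exp(O(\ln^2\ell))\le n^{O(1)}$ test sets. So we find a block or a sparse pair in expected time $W^{O(1)}$. The recursion in the proof of Theorem 2 makes $O(x)$ calls.

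Each of these searches ends with a block or with an independent set that refutes the assumed upper bound on $\alpha$. We can therefore try all four partitions without knowing $\alpha$, discard those that fail, and return the BDD with the smallest bound. □

## 6. A Lower Bound for All Orderings and Merging Rules

Let $G(n,p)$ be the random graph in which each edge is present independently with probability $p$.

**Theorem 3** *There are constants $0<c_2<1$ and $d_0$ with the following property. Suppose $d=np\ge d_0$ and*
$$\Lambda:=\ln W+\ln n\,\ln\ln n\ \le\ c_2/p .$$
*With probability at least $1-2^{-n}$, every state-based BDD $B$ for $G(n,p)$ of width at most $W$ satisfies $z(B)\ge c_2\,n/\ln d$.*

The proof uses only one property of the graph.

**Lemma 4** *If $d=np$ exceeds a sufficiently large constant, then with probability at least $1-2^{-n}$ the following holds in $G(n,p)$. For every linear order on $V$ and every family $(I_j)_{j\in V}$ of possibly empty intervals in that order,*
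$$\sum_{j\in V}|N(j)\cap I_j|\ \le\ 4p\sum_{j\in V}|I_j|+10\,n\ln d.\tag{4}$$

*Proof.* Cut the order into $b\le d+1$ consecutive groups of size $\lceil1/p\rceil$, the last possibly smaller. Enlarge each $I_j$ to a union of groups, which adds at most $4/p$ vertices. Let $F$ be the set of unordered pairs of distinct vertices $j,v$ with $v$ in the enlarged $I_j$. This set is determined by the group of each vertex and the end groups of each interval, so there are at most $(b+1)^{3n}$ possibilities for it.

The number $e(F)$ of edges in a fixed $F$ satisfies $\mathbb E\,e^{e(F)}\le e^{2p|F|}$. By Markov's inequality and a union bound, with probability at least $1-(b+1)^{-n}$ every $F$ has $e(F)\le2p|F|+4n\ln(b+1)$. The left side of (4) is at most $2e(F)\le4p\sum_j|I_j|+16n+8n\ln(d+2)$, and (4) follows. □

Fix a graph that satisfies (4) and a state-based BDD $B$ of width at most $W$. Name the vertices $1,\dots,n$ in the order used by $B$. From here on the graph is no longer random.

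### 6.1 A Random Path

Let $\theta=1/(1280\ln d)$, and let $X_1,\dots,X_n$ be independent bits with mean $\theta$. Follow the path that leaves a node of $L_j$ by its 1-arc if $X_j=1$ and that arc exists, and by its 0-arc otherwise. Let $u_j$ be the first node of the path in a layer deeper than $j$, and put $S_j=s(u_j)$. Then $u_j$ is determined by $u_{j-1}$ and $X_j$. Also $S_0=V$ and $S_j\subseteq\{j+1,\dots,n\}$.

A vertex may leave the state and later return to it through a merger. Its final exit occurs at step
$$\zeta(v)=\max\{j:\ v\in S_{j-1}\}\le v .$$
Call $v$ *lost* if $\zeta(v)<v$. In that case $j=\zeta(v)$ is adjacent to $v$, and $X_j=1$. A vertex $v$ is not lost exactly when $v\in S_{v-1}$. This event is independent of $X_v$, and when it occurs the path takes a 1-arc from $L_v$ if $X_v=1$. Hence
$$z(B)\ \ge\ \theta\,\big(n-\mathbb E\,\#\{\text{lost vertices}\}\big).\tag{5}$$

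We first show that a node can remember only a few of the ones in $X$. For $j\le c$, define
$$q(j,c)=\Pr(X_j=1\mid X_{<j},u_c),\qquad \mathcal M(c)=\{j\le c:\ X_j=1,\ q(j,c)>4\theta\}.$$
Since $u_n$ is always the terminal, $\mathcal M(n)=\emptyset$.

**Lemma 5** $\ \mathbb E\max_c|\mathcal M(c)|=O(\ln(nW))$.

*Proof.* Condition on $u_c=u$, and write $q=q(j,c)$. Let $f_j=\sqrt{\theta/q}$ if $X_j=1$, and $f_j=\sqrt{(1-\theta)/(1-q)}$ otherwise. Multiply $f_j$ by $5/4$ if $j\in\mathcal M(c)$.

Given $X_{<j}$, the mean of $f_j$ is at most 1. Indeed, $\sqrt{(1-\theta)(1-q)}\le1-(\theta+q)/2$, and $(\theta+q)/2$ is always at least $\sqrt{\theta q}$ and is at least $\frac54\sqrt{\theta q}$ when $q>4\theta$. Also
$$\prod_{j\le c}f_j=(5/4)^{|\mathcal M(c)|}\Pr(u_c=u)^{1/2}.$$
This product has conditional mean at most 1, so
$$\mathbb E\,(5/4)^{|\mathcal M(c)|}\le\sum_u\Pr(u_c=u)^{1/2}\le\sqrt{(n+1)W}.$$
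Now sum over $c$ and apply Jensen's inequality. □

### 6.2 How Long a Choice Is Remembered

If the BDD eventually forgets the choice that caused a vertex to be lost, then the vertex would also have left the state on many paths without that choice. We will use this fact to charge lost vertices to edges counted by (4). Many vertices can exit at a single step, so we measure the duration of a memory by the number of final exits that it spans. Define
$$R(c)=\#\{v:\zeta(v)\le c\},\qquad\pi_j=R(j-1).$$
We have $\zeta(v)\le c$ exactly when $v$ lies in none of $S_c,\dots,S_n$. The set of such vertices is therefore determined by $(u_c,X_{>c})$, and so is $R(c)$.

*Cells.* Put $h=\lceil\log_2n\rceil$, $g=\lceil\log_2(8h)\rceil$ and $m_i=\lfloor2^{i-g}\rfloor$. Choose a shift $\sigma$ uniformly from $\{0,\dots,2^h-1\}$, independently of $X$. For $0\le i<h$, the *cells of level $i$* are the integer intervals $Q=[k,k+2^i)$ that meet $[0,n]$ and satisfy $k\equiv\sigma\pmod{2^i}$. The *core* of $Q$ is $[k+m_i,k+2^i-m_i)$. We define
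$$c_Q=\max\{c\le n:\ R(c)\le k+2^{i+1}\},\qquad O_Q=(c_Q,\ u_{c_Q},\ X_{>c_Q}).$$
Level $h$ has the single cell $[0,n]$, which is its own core and has $c_Q=n$.

Whether $c_Q=c$ is determined by $(u_c,X_{>c})$. Given $O_Q$, the bits up to $c=c_Q$ are therefore conditioned only on the value of $u_c$. It follows that
$$p_j^Q:=\Pr(X_j=1\mid X_{<j},O_Q)=\begin{cases}q(j,c_Q)&\text{if }j\le c_Q,\\ X_j&\text{if }j>c_Q.\end{cases}\tag{6}$$

We also need to know roughly which steps $j$ have $\pi_j\in Q$. The next lemma supplies this information at low cost. We write $H$ for Shannon entropy in natural units.

**Lemma 6** *For each possible cell $Q$ of level below $h$, there is a set $J_Q$, determined by $X$, such that*
$$\{j:\pi_j\text{ is in the core of }Q\}\ \subseteq\ J_Q\ \subseteq\ \{j:\pi_j\in Q\},$$
*and these sets satisfy*
$$\sum_{i=0}^{h-1}\ \sum_{-2^i<k\le n}H\big(J_{[k,k+2^i)}\,\big|\,O_{[k,k+2^i)}\big)=O(n\ln n\ln\ln n).$$

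*Proof.* Let $\tau(k)$ be the least $j\in\{1,\dots,n\}$ with $\pi_j\ge k$, or $n+1$ if there is none. Put $\Delta(k,m)=1+\tau(k+m)-\tau(k)$. For $Q=[k,k+2^i)$ we take $J_Q=[a,b)$, where
$$\tau(k)\le a\le\tau(k+m_i),\qquad\tau(k+2^i-m_i)\le b\le\tau(k+2^i).$$
Any such choice gives the required inclusions.

The number $f=\tau(k+2^{i+1}+1)=\min(c_Q+2,n+1)$ is determined by $O_Q$. There are $\Delta(k,m_i)$ consecutive candidates for $a$. We can therefore choose $a=f-\mu2^\nu$, where $\nu=\lfloor\log_2\Delta(k,m_i)\rfloor$ and $\mu$ is a nonnegative integer. Then
$$\mu+1\le3\,\Delta(k,2^{i+2})/\Delta(k,m_i).$$
The variable $\nu$ takes at most $h+2$ values. Comparison with the distribution proportional to $(\mu+1)^{-2}$ gives $H(\mu)\le1+2\,\mathbb E\ln(\mu+1)$. Thus
$$H(a\mid O_Q)\le O(\ln h)+2\,\mathbb E\ln\frac{\Delta(k,2^{i+2})}{\Delta(k,m_i)}.$$
Choose $b$ in the same way. The same bound holds with $\Delta(k+2^i-m_i,m_i)$ in the denominator.

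The $O(\ln h)$ terms total $O(nh\ln h)$. The logarithms of the ratios are nonnegative, so we may sum them over all integers $k$. Let $\Psi(m)=\sum_{k\in\mathbb Z}\ln\Delta(k,m)$. Then $\Psi(0)=0$ and $0\le\Psi(m)\le(n+m)\ln(n+1)$. For either endpoint, the sum of the logarithms telescopes:
$$\sum_{i=0}^{h-1}\big(\Psi(2^{i+2})-\Psi(m_i)\big)\ \le\ \sum_{i=h-g}^{h+1}\Psi(2^i)\ =\ O(gn\ln n).$$
Since $g=O(\ln\ln n)$, the lemma follows. □

For the cell of level $h$, let $J_Q=\{1,\dots,n\}$. For every cell, put
$$q_j^Q=\Pr(X_j=1\mid X_{<j},O_Q,J_Q).$$
Let $Q_i(j)$ be the cell of level $i$ that contains $\pi_j$. We say that $j$ is *exposed* at level $i$ if $q_j^Q>16\theta$ for $Q=Q_i(j)$. No step is exposed at level $h$, where this probability equals $\theta$. Let $\lambda(j)$ be the least $i\ge0$ such that $j$ is exposed at none of the levels $i,\dots,h$.

**Lemma 7** $\ \mathbb E\sum_jX_j2^{\lambda(j)}=O(n\Lambda)$, *where the expectation is over $X$ and $\sigma$.*

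*Proof.* The quantity $2^{\lambda(j)}$ is at most $1$ plus the sum of $2^{i+1}$ over the levels $i$ at which $j$ is exposed. An interval $Q=[k,k+2^i)$ with $-2^i<k\le n$ is a cell with probability $2^{-i}$. Averaging over $\sigma$ therefore bounds the expectation by
$$n+2\sum_{i=0}^{h-1}\ \sum_{-2^i<k\le n}\mathbb E\,\#\{j:\ X_j=1,\ \pi_j\in Q,\ q_j^Q>16\theta\}.\tag{7}$$
If $\pi_j\in Q$, then $j\le c_Q+1$. By (6), every step counted in (7) is of one of three kinds.

1. *$j=c_Q+1$.* There is at most one such step for each pair $(i,k)$, and so at most $2nh$ in all.

2. *$j\in\mathcal M(c_Q)$.* The value $c_Q$ depends on $Q$ only through $k'=k+2^{i+1}$. We have $1\le k'<n$, because $k'\ge n$ gives $\mathcal M(c_Q)=\mathcal M(n)=\emptyset$. For given $k'$ and $j$, the condition $2^i<k'-\pi_j\le2^{i+1}$ determines $i$. The total is thus at most $n\max_c|\mathcal M(c)|$, which has mean $O(n\Lambda)$ by Lemma 5.

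3. *$q_j^Q>4p_j^Q$.* If $q>4p'$, the relative entropy of a bit with mean $q$ with respect to a bit with mean $p'$ is at least $q\ln(q/p')-q+p'\ge q/2$. By the chain rule, the expected relative entropies of $q_j^Q$ with respect to $p_j^Q$ sum, over $j$, to the mutual information of $X$ and $J_Q$ given $O_Q$. For each $Q$, the expected number of steps of this kind is therefore at most
$$\sum_j\mathbb E\big[q_j^Q\,\mathbf 1\{q_j^Q>4p_j^Q\}\big]\le2H(J_Q\mid O_Q).$$
By Lemma 6, the total is $O(n\Lambda)$. □

### 6.3 Counting the Lost Vertices

Call $j$ *central* if $\pi_j$ lies in the core of $Q_i(j)$ at every level $i$.

**Lemma 8** *For every fixed shift $\sigma$, the expected number of lost vertices $v$ with $\zeta(v)$ central is at most*
$$16p\ \mathbb E\sum_jX_j2^{\lambda(j)}+320\,\theta n\ln d.$$

*Proof.* Put $\gamma=16\theta$, and let $A_j$ be the event that $X_j=1$ and $j$ is central. Let $\mathcal G_{j,i}$ be the field of events generated by $X_{<j}$, the cell $Q=Q_i(j)$, and $O_Q$. A cell $Q$ determines the cell $Q'$ of the next level that contains it. Moreover $c_{Q'}\ge c_Q$, and $O_Q$ determines $O_{Q'}$. Hence $\mathcal G_{j,0}\supseteq\dots\supseteq\mathcal G_{j,h}$.

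We first show that
$$\Pr(A_j,\ \lambda(j)\le i\mid\mathcal G_{j,i})\le\gamma.\tag{8}$$
An atom of $\mathcal G_{j,i}$ has the form $F\cap\{\pi_j\in Q\}$, where the event $F$ fixes $X_{<j}$ and $O_Q$. On this atom, the event in (8) implies that $X_j=1$, $j\in J_Q$ and $q_j^Q\le\gamma$. By the definition of $q_j^Q$,
$$\Pr(F,\ X_j=1,\ j\in J_Q,\ q_j^Q\le\gamma)\ \le\ \gamma\Pr(F,\ j\in J_Q)\ \le\ \gamma\Pr(F,\ \pi_j\in Q).$$
This proves (8).

Next we define the charges. For adjacent $j$ and $v$, let
$$E_{j,v,i}=\{v\in S_{j-1}\ \text{ and }\ \zeta(v)\le c_{Q_i(j)}\}.$$
This event belongs to $\mathcal G_{j,i}$ and grows with $i$. Put
$$y_{j,i}=\Pr(A_j,\ \lambda(j)=i\mid\mathcal G_{j,i}),\qquad \beta_{j,v}=\sum_iy_{j,i}\,\mathbf 1[E_{j,v,i}].$$
Suppose that $A_j$ holds, $\zeta(v)=j$ and $\lambda(j)=i$. Then $j\le c_{Q_i(j)}$, since otherwise $X_j=1$ would be revealed by $O_{Q_i(j)}$ and $j$ would be exposed at level $i$. So $E_{j,v,i}$ holds. Summing over $i$ gives
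$$\Pr(A_j,\ \zeta(v)=j)\le\mathbb E\,\beta_{j,v}.\tag{9}$$

We now show that the charges can be truncated at $\gamma$. We have
$$\beta_{j,v}^2\le2\sum_iy_{j,i}\,\mathbf 1[E_{j,v,i}]\sum_{i'\le i}y_{j,i'}.$$
Because the fields are nested, the conditional mean of the inner sum given $\mathcal G_{j,i}$ is the left side of (8). Thus $\mathbb E\,\beta_{j,v}^2\le2\gamma\,\mathbb E\,\beta_{j,v}$. Every $\beta\ge0$ satisfies $\beta\le\min(\beta,\gamma)+\beta^2/(4\gamma)$, so
$$\mathbb E\,\beta_{j,v}\le2\,\mathbb E\min(\beta_{j,v},\gamma).\tag{10}$$

Finally, fix an outcome of $X$ and order the vertices by $\zeta$, breaking ties arbitrarily. Let $0<\xi<\gamma$. For each $j$, let $i(j)$ be the largest $i$ with $\sum_{i'\ge i}y_{j,i'}>\xi$, and put
$$I_j=\{v:\ j\le\zeta(v)\le c_{Q_{i(j)}(j)}\}.$$
If there is no such $i$, let $I_j$ be empty. Each $I_j$ is an interval in this order. By the definition of $c_Q$, it has at most $2^{i(j)+1}$ vertices.

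If $\beta_{j,v}>\xi$, then the least $i$ for which $E_{j,v,i}$ holds is at most $i(j)$, and so $v\in I_j$. By (4), the number of ordered adjacent pairs with $\beta_{j,v}>\xi$ is at most $4p\sum_j|I_j|+10n\ln d$. The values of $\xi$ for which $i(j)=i$ have measure at most $y_{j,i}$. Integrating over $\xi$ therefore gives
$$\sum_j\sum_{v\in N(j)}\min(\beta_{j,v},\gamma)\ \le\ 8p\sum_{j,i}2^iy_{j,i}+10\gamma n\ln d .$$
Since $\mathbb E\sum_i2^iy_{j,i}\le\mathbb E\,X_j2^{\lambda(j)}$, the lemma follows from (9) and (10). □

*Proof of Theorem 3.* By Lemma 4, we may assume (4). For fixed $X$ and $v$, the probability over $\sigma$ that $\zeta(v)$ is not central is at most $2h2^{-g}\le1/4$. By Lemmas 7 and 8, the expected number of lost vertices is at most
$$\frac n4+O(p\Lambda n)+320\,\theta n\ln d\ =\ \frac n2+O(c_2n).$$
This is at most $3n/4$ when $c_2$ is small. Then (5) gives $z(B)\ge\theta n/4\ge c_2n/\ln d$. □

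*Proof of the lower bound in Theorem 1.* We have $w\le\Lambda\le3w\ln\ell$. This is clear if $w\ge\ln^2n$. Otherwise $\ell\ge\frac12\ln n$, and it follows from $w\ge\ln n$.

Take $p=c_2/\Lambda$. Then $c_2e^\ell/(3\ln\ell)\le d\le e^\ell$, so $d$ is large. For $a=\lceil3\ln d/p\rceil$, the expected number of independent $a$-sets in $G(n,p)$ is at most
$$\big((en/a)\,e^{-p(a-1)/2}\big)^a\le2^{-a}.$$
Some graph therefore satisfies both $\alpha(G)\le3\ln d/p$ and the conclusion of Theorem 3. Every state-based BDD of width at most $W$ for this graph has
$$\frac{z(B)}{\alpha(G)}\ \ge\ \frac{c_2\,d}{3\ln^2d}\ \ge\ \frac{c_2^2\,n}{9\,w\,\ell^2\ln\ell}.\qquad\square$$

## 7. Comparison with Continuous Relaxations

Bergman et al. (2014) compare BDD bounds with an LP built from clique inequalities. Consider the LP that contains *all* clique inequalities. With high probability, $G(n,1/2)$ has no clique or independent set larger than $2\log_2n$. Setting every variable to $1/(2\log_2n)$ is then feasible, so the worst-case ratio of this LP is $\Omega(n/\ln^2n)$. By Theorem 1, a BDD of width $n$, compiled in expected polynomial time, guarantees $O(n(\ln\ln n)^5/\ln^3n)$. Relaxed BDDs thus have an asymptotically better worst-case guarantee than any LP made of clique inequalities.

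Semidefinite programming, on the other hand, can be far stronger on individual graphs. The Lovász number of $G(n,p)$ is $O(\sqrt{n/p})$ with high probability when $(\ln n)^6/n\le p\le1/2$ (Coja-Oghlan 2005). For $p=1/\ln^2n$ it gives the bound $O(\sqrt n\ln n)$. On the same graphs, Theorem 3 shows that every state-based BDD of polynomial width gives $\Omega(n/\ln n)$.

## 8. Conclusions

For the unweighted independent set problem and widths $n\le W\le e^{cn}$, we determined the worst-case quality of state-based relaxed BDDs within a factor $O(\ln^6\ell)$, where $\ell=\ln(n/\ln W)$.

The proofs agree with two experimental observations of Bergman et al. (2014). One is the importance of variable ordering. With a well-chosen ordering, the crude rule of merging everything at the end of each block is already nearly optimal in the worst case. The other is the difficulty of sparse graphs. On the random graphs of Theorem 3, no heuristic improves on the trivial bound $n$ by more than a factor $O(\ln d)$ until the width is exponential in $1/p$. Our results are asymptotic, however, and the constants are too large to predict behavior on benchmark instances.

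Several questions remain. The exact power of $\ln\ell$ in Theorem 1 is open. Theorem 3 does not cover random graphs of constant density. Its proof also relies on a single variable ordering, and it would be useful to know whether the same limit applies to branch-and-bound methods that reorder the variables in each subproblem.
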